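# Exact Tracking Characterizes the Existence of Average Optimal Policies for All Bounded Costs in Finite Nonhomogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We study nonhomogeneous Markov decision processes with a finite state set, finite decision sets, and a fixed initial distribution. The objective is to minimize the upper limit of the expected average cost per period. We determine exactly which transition laws admit an optimal, possibly randomized, policy for every uniformly bounded cost structure. The condition, called exact tracking, is that a sequence of state-decision distributions that can be followed with arbitrarily small average error can also be followed with zero average error. It holds under weak ergodicity with no rate, under a reachability condition with no bound on time or cost, and for all deterministic and all periodic transition laws. Wachs, Schochetman, and Smith obtained an optimal pure strategy when all coefficients of ergodicity are at most a constant α < 1. We show that bounds α_j on the coefficients in period j guarantee existence, among pure Markov strategies or among all policies, if and only if Σ(1 − α_j) = ∞. An example shows that their further conclusion, efficiency of an optimal strategy, cannot be kept in this generality.

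*Key words*: infinite horizon optimization; average optimal; nonhomogeneous Markov decision process; exact tracking; coefficient of ergodicity

*MSC subject classification*: Primary: 90C40; secondary: 90C39

## 1. Introduction.

When the data of a Markov decision process (MDP) vary with time, the least long-run average cost need not be attained, even with two states and two decisions. Each postponement of a slightly risky decision may be an improvement, while postponing it forever is worst of all. Existence theorems therefore need a hypothesis on the transition law. Our purpose is to find the weakest hypothesis that works for all bounded costs.

Schochetman and Smith [14] proved, for deterministic problems with bounded reachability, that average optimality follows from *efficiency*, i.e., from reaching each visited state at least cost. Wachs, Schochetman, and Smith [19] carried this approach to MDPs by treating probability distributions as deterministic states. Under *near reachability*, their strongly efficient strategies are average optimal among pure strategies [19, Theorem 3.1]. Near reachability requires that one trajectory can be steered close to another from time $k$ on, with a total cost difference of order $o(k)$. It holds when every transition matrix has coefficient of ergodicity at most some $\alpha<1$ [19, Theorem 4.1].

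Ergodicity conditions also underlie the work of Hopp et al. [8], Park et al. [13], and Guo et al. [7]. More recently, Stettner [18] solved the optimality equations on general state spaces with time-dependent coefficients $\alpha_j$. He assumes that the series $\sum_n\alpha_k\cdots\alpha_{k+n}$, weighted by the spans of the costs, are bounded uniformly in $k$. Cao [3] uses confluencity to give necessary and sufficient conditions for a policy to be optimal. For a given homogeneous model with compact decision sets, Leizarowitz [10] characterizes the existence of a stationary optimal policy. We know of no earlier characterization of the nonhomogeneous transition laws for which existence holds under all bounded costs.

Theorem 4.1 gives such a characterization for finite state and decision sets, with randomized policies allowed. The condition, *exact tracking*, involves neither costs nor rates. Its sufficiency comes from splicing nearly optimal strategies. Its necessity is harder: from a failure of exact tracking we must produce a single cost structure that has no optimal policy.

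The characterization yields existence in several new cases. The cost bound in near reachability can be deleted if randomization is allowed. Deterministic and periodic transition laws need no further hypothesis, so every finite multichain MDP with stationary transitions and arbitrary bounded time-varying costs has an average optimal policy. For the pure strategies of [19] as well, the constant $\alpha$ can be replaced by any sequence with $\sum_j(1-\alpha_j)=\infty$, and by no other sequence. This admits $\alpha_j=1-1/(j\log j)$, $j\ge2$, for which the unweighted series above diverges for every $k$. These results extend the existence assertion of [19]. The efficiency assertion is false under our hypotheses, as we show by example.

Several of our tools are borrowed. Our distance between trajectories is the Besicovitch pseudometric, and exact tracking is a controlled analogue of Besicovitch completeness in topological dynamics, where concatenation over long blocks is a standard device (see Kwietniak et al. [9], Can and Trilles [2]). The use of value-conserving decisions goes back to Dubins and Savage [5]. The dimension bound of Lemma 4.1 is in the spirit of Blackwell's [1] analysis of uncontrolled chains. Arguments with faces of the set of state-decision distributions belong to the convex analytic approach to MDPs (see López-Caro et al. [11] for nonstationary total reward problems).

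In §2 we formulate the problem in deterministic terms. Section 3 defines exact tracking and proves the splicing theorem, and §4 proves the characterization. In §5 we derive a verifiable criterion and apply it, and §6 discusses the scope of the results. Appendix A treats periodic laws, and Appendix B contains two examples.

## 2. The problem and its deterministic formulation.

Let $I=\{1,\dots,m\}$ be the state set and $\sigma_0$ the initial probability mass function (pmf). In period $j=1,2,\dots$, state $i$ has a finite nonempty decision set $D_j(i)$, and decision $d$ leads to state $l$ with probability $p_j(i,l:d)$. These data form the *transition law*. Put $G_j=\{(i,d): i\in I,\ d\in D_j(i)\}$ and
$$(P_jf)(i,d)=\sum_{l}p_j(i,l:d)f(l),\qquad f\in\mathbb R^m .$$
A *cost structure* is a sequence of functions $\gamma_j:G_j\to\mathbb R$ bounded in absolute value by a common constant $b$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $|\cdot|$ is the supremum norm, and a dot denotes the inner product.

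A *schedule* is a sequence $\nu=(\nu_j)_{j\ge1}$ in which $\nu_j$ is a pmf on $G_j$. Let $\hat\nu_j$ be the marginal of $\nu_j$ on $I$, and define
$$\sigma_0(\nu)=\sigma_0,\qquad \sigma_j(\nu)(l)=\sum_{(i,d)\in G_j}\nu_j(i,d)\,p_j(i,l:d),$$
$$e_j(\nu)=\|\hat\nu_j-\sigma_{j-1}(\nu)\|,\qquad E_k(\nu)=\sum_{j>k}e_j(\nu).$$
We call $e_j(\nu)$ the *defect* in period $j$. A *flow* is a schedule whose defects all vanish. The set $M$ of flows is convex, and it is compact in the product topology.

A *rule* $x_j$ for period $j$ assigns to each state $i$ a pmf $x_j(\cdot\mid i)$ on $D_j(i)$. A *strategy* is a sequence of rules. Let $R$ be the set of all strategies, and $D$ the set of *pure* strategies, whose rules do not randomize. By *rules of a schedule* $\nu$ we mean any rules with $\nu_j(i,d)=\hat\nu_j(i)x_j(d\mid i)$.

The state-decision distributions of any randomized, history-dependent policy form a flow, and every flow is generated by its own rules (Derman and Strauch [4]). Thus optimization over all policies, over $R$, and over $M$ are the same problem. We apply notation for flows to the strategies that generate them.

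For a schedule $\nu$, define
$$C(\nu:N)=\sum_{j=1}^N\nu_j\cdot\gamma_j,\qquad A(\nu:N)=\frac{C(\nu:N)}N,\qquad A(\nu)=\limsup_N A(\nu:N).$$
A policy is *average optimal* if its flow minimizes $A$ over $M$. The problem in [19] is to minimize $A$ over $D$.

We compare schedules by means of
$$\rho_N(\mu,\nu)=\frac1N\sum_{j=1}^N\|\mu_j-\nu_j\|,\qquad \rho(\mu,\nu)=\limsup_N\rho_N(\mu,\nu),\qquad \rho^*(\mu,\nu)=\limsup_j\|\mu_j-\nu_j\|.$$
These are pseudometrics, $\rho\le\rho^*$, and
$$|A(\mu)-A(\nu)|\le b\,\rho(\mu,\nu).\tag{1}$$

**Lemma 2.1.** *If a flow $\mu$ uses rules of a schedule $\nu$ in periods $k+1,\dots,j$, where $j>k$, then*
$$\|\sigma_j(\mu)-\sigma_j(\nu)\|\le\|\mu_j-\nu_j\|\le\|\sigma_k(\mu)-\sigma_k(\nu)\|+E_k(\nu).$$

**Proof.** The first inequality holds for any two schedules, because stochastic kernels do not increase the $\ell_1$ norm. Since the rules agree,
$$\|\mu_j-\nu_j\|=\|\hat\mu_j-\hat\nu_j\|\le\|\sigma_{j-1}(\mu)-\sigma_{j-1}(\nu)\|+e_j(\nu).$$
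The second inequality follows by induction. □

## 3. Exact tracking, splicing, and average optimality.

Our condition concerns the transition law alone.

**Definition 3.1 (Exact Tracking (ET)).** A schedule $\nu$ is *trackable* if $\inf_{\mu\in M}\rho(\mu,\nu)=0$. It is *exactly trackable* if $\rho(\mu,\nu)=0$ for some $\mu\in M$. The transition law has property (ET) if every trackable schedule is exactly trackable.

It will be enough to examine schedules with summable defects.

**Definition 3.2 (Quasi-Flow).** A schedule $\nu$ is a *quasi-flow* if $E_0(\nu)<\infty$ and
$$\liminf_k\ \min_{\mu\in M}\|\sigma_k(\mu)-\sigma_k(\nu)\|=0.$$

Every flow is a quasi-flow. Given a quasi-flow $\nu$, we can follow a flow that is close to $\nu$ at a late time and then use rules of $\nu$. By Lemma 2.1, $\inf_{\mu\in M}\rho^*(\mu,\nu)=0$, so quasi-flows are trackable.

The *splice* of flows $\mu^1,\mu^2,\dots$ at times $0=T_0<T_1<\cdots$ is the schedule equal to $\mu^n$ in periods $T_{n-1}<j\le T_n$. It is a quasi-flow whenever
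$$\sum_n\|\sigma_{T_n}(\mu^n)-\sigma_{T_n}(\mu^{n+1})\|<\infty .$$

**Lemma 3.1.** *For every trackable schedule $\nu$, there is a quasi-flow $\nu'$ with $\rho(\nu',\nu)=0$.*

**Proof.** Choose flows with $\rho(\mu^n,\nu)<2^{-n}$. Then $\|\mu^n_T-\mu^{n+1}_T\|<2^{1-n}$ for infinitely many $T$. Choose increasing times $T_n$ of this kind such that $\rho_N(\mu^{n+1},\nu)<2^{-n}$ for all $N\ge T_n$. The splice $\nu'$ is a quasi-flow, and for $T_n<N\le T_{n+1}$,
$$\rho_N(\nu',\nu)\le \frac{2T_1}{T_n}+\sum_{l=1}^{n-1}2^{-l}\frac{T_{l+1}}{T_n}+2^{-n}.$$
The right side tends to zero by dominated convergence. □

The next lemma supplies splicing times for flows that need not be close in $\rho$.

**Lemma 3.2.** *Let $\xi^n_T$, $n,T\ge1$, lie in a bounded subset of a finite-dimensional normed space. After passing to a subsequence in $n$ and renumbering, we have, for each $n$, that $\|\xi^n_T-\xi^{n+1}_T\|<2^{-n}$ for infinitely many $T$.*

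**Proof.** A diagonal argument gives an infinite set of times along which $\xi^n_T$ converges for every $n$, say to $\xi^n$. Pass to a subsequence with $\|\xi^n-\xi^{n+1}\|<2^{-n}$. □

We now show that, under every transition law, the optimal value is approached by finite modifications of a single strategy.

**Theorem 3.1 (Splicing).** *Fix a transition law and a cost structure. Let $X$ be either $D$ or $R$, and put $A^*=\inf_{x\in X}A(x)$. There exist $z,z^1,z^2,\ldots\in X$ and a quasi-flow $\nu$ such that each $z^n$ differs from $z$ in only finitely many periods, and*
$$\rho(z^n,\nu)\to0,\qquad \lim_nA(z^n)=A(\nu)=A^*.$$

**Proof.** Choose $x^n\in X$ with $A(x^n)<A^*+1/n$, a property preserved under passage to subsequences. Apply Lemma 3.2 to the vectors $(\sigma_T(x^n),A(x^n:T))$. We obtain increasing times $T_n$ such that
$$\|\sigma_{T_n}(x^n)-\sigma_{T_n}(x^{n+1})\|+|A(x^n:T_n)-A(x^{n+1}:T_n)|<2^{-n}$$
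and $A(x^{n+1}:N)<A^*+1/n$ for all $N\ge T_n$.

Let $\nu$ be the splice of the flows of the $x^n$ at these times. It is a quasi-flow. Let $z$ use the rules of $x^n$ in periods $T_{n-1}<j\le T_n$, so that $z$ consists of rules of $\nu$. Let $z^n$ follow $x^n$ through period $T_n$ and $z$ thereafter. Since $\sigma_{T_n}(z^n)=\sigma_{T_n}(\nu)$, Lemma 2.1 gives $\rho(z^n,\nu)\le2^{1-n}$. By (1), $A(\nu)=\lim_nA(z^n)\ge A^*$.

For $T_n<N\le T_{n+1}$, we have
$$C(\nu:N)=C(x^{n+1}:N)+\sum_{l=1}^n\big[C(x^l:T_l)-C(x^{l+1}:T_l)\big],$$
and hence
$$A(\nu:N)\le A^*+\frac1n+\sum_{l=1}^n2^{-l}\frac{T_l}{T_n}.$$
The last sum tends to zero by dominated convergence. Thus $A(\nu)\le A^*$. □

**Corollary 3.1.** *Under (ET), every cost structure admits an average optimal policy.*

**Proof.** Take $\nu$ from Theorem 3.1 with $X=R$, and a flow $\mu$ with $\rho(\mu,\nu)=0$. By (1), $A(\mu)=A^*$. □

## 4. Necessity of exact tracking.

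We first record the irreversible effects of a policy in a finite-dimensional vector. Let $\mathscr U$ be the cone of bounded sequences $u=(u_j)_{j\ge0}$ in $\mathbb R^m$ that solve the optimality equations with zero costs,
$$u_{j-1}(i)=\min_{d\in D_j(i)}(P_ju_j)(i,d),\qquad i\in I,\ j\ge1.\tag{2}$$
Write $|u|=\sup_j|u_j|$, and define the *slack*
$$\Delta_j(i,d:u)=(P_ju_j)(i,d)-u_{j-1}(i)\ge0 .$$
For every schedule $\nu$,
$$\sigma_j(\nu)\cdot u_j=\hat\nu_j\cdot u_{j-1}+\nu_j\cdot\Delta_j(\cdot:u)\ge\sigma_{j-1}(\nu)\cdot u_{j-1}-|u|\,e_j(\nu).\tag{3}$$
If $\nu$ is a quasi-flow, then $\sigma_j(\nu)\cdot u_j-|u|E_j(\nu)$ is bounded and nondecreasing. Hence $L(\nu,u)=\lim_j\sigma_j(\nu)\cdot u_j$ exists, and
$$\sigma_k(\nu)\cdot u_k\le L(\nu,u)+|u|E_k(\nu),\qquad k\ge0.\tag{4}$$
Because a limit is also a Cesàro limit, any two quasi-flows satisfy
$$|L(\nu,u)-L(\nu',u)|\le|u|\,\rho(\nu,\nu').\tag{5}$$

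**Lemma 4.1.** *There exist $u^1,\dots,u^r\in\mathscr U$, with $r\le m$ and $|u^s|\le1$, and a constant $K$ with the following property. If $w(\nu)=(L(\nu,u^s))_{s=1}^r$, then for all quasi-flows $\nu,\nu'$ and all $u\in\mathscr U$,*
$$|L(\nu,u)-L(\nu',u)|\le K\,|u|\,|w(\nu)-w(\nu')|.$$

**Proof.** Suppose that $m+1$ functions $L(\cdot,u^s)$ were linearly independent on $M$. Then some $m+1$ flows $\mu^t$ would make the matrix $[L(\mu^t,u^s)]$ nonsingular. This is impossible, since that matrix is the limit of the matrices $[\sigma_j(\mu^t)\cdot u^s_j]$, which have rank at most $m$.

Choose a basis $w_s=L(\cdot,u^s)$, $1\le s\le r$, for the span of the functions $L(\cdot,u)$ on $M$, with $|u^s|\le1$. Write $L(\cdot,u)=\sum_sc_s(u)w_s$. Evaluation at $r$ flows for which $[w_s(\mu^t)]$ is nonsingular gives $\sum_s|c_s(u)|\le K|u|$, with $K$ independent of $u$. By (5), the expansion of $L(\cdot,u)$ extends to quasi-flows. □

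The map $w$ is affine on $M$. The closure $W$ of $w(M)$ is compact and convex, and by (5) it contains $w(\nu)$ for every quasi-flow $\nu$. The next two lemmas show that solutions of (2) are the only obstacles to steering one trajectory toward another.

**Lemma 4.2.** *Let $\nu$ be a quasi-flow, $k\ge0$, $\tau$ a pmf on $I$, and $0\le\delta<\epsilon$. Suppose that*
$$\tau\cdot u_k\le L(\nu,u)+\delta\quad\text{for all }u\in\mathscr U\text{ with }|u|\le1.$$
*Then, for all sufficiently large $N$, some rules for periods $k+1,\dots,N$ carry $\tau$ into a pmf at distance less than $\epsilon$ from $\sigma_N(\nu)$.*

**Proof.** The set $Z_N$ of pmfs into which $\tau$ can be carried at time $N$ is compact and convex, being a linear image of a polytope of finite horizon flows. Suppose that its distance from $\sigma_N(\nu)$ is at least $\epsilon$ for infinitely many $N$. For each such $N$, separation gives $f^N\in[-1,1]^m$ with
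$$\min_{\tau'\in Z_N}\tau'\cdot f^N\ge\sigma_N(\nu)\cdot f^N+\epsilon .$$
Put $u^N_N=f^N$, and define $u^N_j\in[-1,1]^m$ for $j<N$ by (2). By backward induction, the left side equals $\tau\cdot u^N_k$. The computation (3) now gives
$$\tau\cdot u^N_k\ge\sigma_j(\nu)\cdot u^N_j-E_j(\nu)+\epsilon,\qquad j\le N.$$
Along a subsequence of these $N$, each $u^N_j$ converges. The limit $u$ belongs to $\mathscr U$, and $|u|\le1$. Letting first $N$ and then $j$ tend to infinity, we get $\tau\cdot u_k\ge L(\nu,u)+\epsilon$, a contradiction. □

**Lemma 4.3.** *Let $\mu$ be a flow, $\nu$ a quasi-flow, $k\ge0$, and $\epsilon>K|w(\mu)-w(\nu)|$. Then some flow $\mu'$ agrees with $\mu$ through period $k$ and satisfies $\rho^*(\mu',\nu)<\epsilon$.*

**Proof.** Put $\delta=K|w(\mu)-w(\nu)|$ and choose $\epsilon'\in(\delta,\epsilon)$. By (4) and Lemma 4.1, Lemma 4.2 applies to $\tau=\sigma_k(\mu)$. Steer to within $\epsilon'$ of $\sigma_N(\nu)$ at a time $N$ with $E_N(\nu)<\epsilon-\epsilon'$. Then use rules of $\nu$, and apply Lemma 2.1. □

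We can now reduce (ET) to the extreme points of $W$.

**Lemma 4.4.** *Suppose that every quasi-flow $\nu$ for which $w(\nu)$ is an extreme point of $W$ is exactly trackable. Then (ET) holds.*

**Proof.** By Lemma 3.1, it suffices to track an arbitrary quasi-flow $\nu$ exactly. Write $w(\nu)=\sum_l\lambda_lw^l$, a finite convex combination of extreme points of $W$ with all $\lambda_l>0$. We shall construct quasi-flows $\nu^l$ such that
$$w(\nu^l)=w^l,\qquad \rho\Big(\sum_l\lambda_l\nu^l,\nu\Big)=0.\tag{6}$$
The same convex combination of flows that track the $\nu^l$ exactly will then track $\nu$ exactly.

Choose flows $\xi^{l,n}$ with $w(\xi^{l,n})\to w^l$, and put $\xi^n=\sum_l\lambda_l\xi^{l,n}$. Choose $k_n$ such that
$$\sigma_{k_n}(\xi^{l,n})\cdot u^s_{k_n}\ge w_s(\xi^{l,n})-1/n\quad\text{for all }l,s.$$
By Lemma 4.3, there are numbers $\epsilon_n\to0$ and flows $\mu^n$ that agree with $\xi^n$ through period $k_n$ and satisfy $\rho^*(\mu^n,\nu)<\epsilon_n$. Let $\mu^{l,n}$ follow $\xi^{l,n}$ through period $k_n$, and thereafter a fixed choice of rules of $\mu^n$. By linearity, $\sum_l\lambda_l\mu^{l,n}=\mu^n$.

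By (4), $\liminf_nw_s(\mu^{l,n})\ge w^l_s$ for all $l$ and $s$. By (5), $\sum_l\lambda_lw_s(\mu^{l,n})\to\sum_l\lambda_lw^l_s$. Since the weights are positive, $w(\mu^{l,n})\to w^l$ for each $l$.

Apply Lemma 3.2 to the tuples $(\sigma_T(\mu^{l,n}))_l$. After passing to a subsequence, choose increasing times $T_n$ such that, for all $l$, all $s$, and all $j>T_n$,
$$\|\sigma_{T_n}(\mu^{l,n})-\sigma_{T_n}(\mu^{l,n+1})\|<2^{-n},$$
$$|\sigma_{T_n}(\mu^{l,n})\cdot u^s_{T_n}-w_s(\mu^{l,n})|<1/n,\qquad \|\mu^{n+1}_j-\nu_j\|<\epsilon_{n+1}.$$
Let $\nu^l$ be the splice of $\mu^{l,1},\mu^{l,2},\dots$ at these times. The first inequality makes it a quasi-flow, and the other two give (6). □

A switch to a more accurate flow may cause a large temporary error. The next lemma avoids this by switching a small amount of probability at a time.

**Lemma 4.5.** *Let $\nu$ be a schedule and $M'$ a nonempty closed convex subset of $M$. Suppose that, for all $\mu\in M'$, $k\ge0$, and $\epsilon>0$, some $\mu'\in M'$ agrees with $\mu$ through period $k$ and satisfies $\rho(\mu',\nu)<\epsilon$. Then $\nu$ is exactly trackable.*

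**Proof.** Start with $k_0=0$ and $\mu^1\in M'$ satisfying $\rho(\mu^1,\nu)<1$. Given $\mu^n\in M'$ with $\rho(\mu^n,\nu)<1/n$, choose $k_n>k_{n-1}$ such that $\rho_N(\mu^n,\nu)<1/n$ for all $N\ge k_n$. Put $t_1=k_n$. For $l=1,\dots,n$ in turn, choose $\xi^l\in M'$ agreeing with $\mu^n$ through period $t_l$, with $\rho(\xi^l,\nu)<1/(n+1)$. Then choose $t_{l+1}>t_l$ such that $\rho_N(\xi^l,\nu)<1/n$ for all $N\ge t_{l+1}$.

The flow $\mu^{n+1}=\frac1n\sum_l\xi^l$ lies in $M'$, agrees with $\mu^n$ through period $k_n$, and satisfies $\rho(\mu^{n+1},\nu)<1/(n+1)$. For each $N\ge k_n$, at most one index has $t_l<N<t_{l+1}$. That index has $\rho_N(\xi^l,\nu)\le2$, and all others have $\rho_N(\xi^l,\nu)<1/n$. Hence $\rho_N(\mu^{n+1},\nu)\le3/n$.

The $\mu^n$ converge to a flow $\mu$ that agrees with $\mu^{n+1}$ through period $k_{n+1}$. Thus $\rho_N(\mu,\nu)\le3/n$ for $k_n\le N\le k_{n+1}$, and $\rho(\mu,\nu)=0$. □

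We come to the main result of the paper.

**Theorem 4.1 (Characterization of Existence).** *For a transition law with finite state and decision sets and a fixed initial pmf, the following are equivalent.*

(i) *Every uniformly bounded cost structure admits an average optimal, possibly randomized, policy.*

(ii) *The transition law has property (ET).*

**Proof.** Corollary 3.1 shows that (ii) implies (i). Assume (i), and let $\nu$ be a quasi-flow such that $w^*=w(\nu)$ is an extreme point of $W$. Define
$$F=\{\mu\in M:w(\mu)=w^*\},\qquad G_j^*=\bigcup_{\mu\in F}\operatorname{supp}\mu_j,$$
$$M^*=\{\mu\in M:\operatorname{supp}\mu_j\subseteq G^*_j\text{ for all }j\}.$$
The set $M^*$ is compact and convex, contains $F$, and is empty if $F$ is. By Lemma 4.4, it suffices to show that $M^*$ and $\nu$ satisfy the hypotheses of Lemma 4.5.

*Step 1. The set $M^*$ is nonempty, and $\inf_{\mu\in M^*}\rho(\mu,\eta)=0$ for every quasi-flow $\eta$ with $w(\eta)=w^*$.*

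Otherwise there are such an $\eta$ and an $\epsilon>0$ with $\rho(\mu,\eta)>\epsilon$ for all $\mu\in M^*$. (If $M^*$ is empty, take $\eta=\nu$.) We construct costs on consecutive blocks $t_{n-1}<j\le t_n$, where $t_0=0$. They will satisfy $|\gamma_j|\le2$ and $\eta_j\cdot\gamma_j=0$.

For odd $n$, put $t_n=n(t_{n-1}+1)$, and on the block let
$$\gamma_j(i,d)=\pm\big[(P_ju^s_j)(i,d)-\sigma_j(\eta)\cdot u^s_j\big].$$
The index $s$ and the sign are fixed within a block, and each of the $2r$ choices is used for infinitely many odd $n$. For every flow $\mu$, the averages $A(\mu:t_n)$ tend to $\pm(w_s(\mu)-w^*_s)$ along the blocks with a given choice. Consequently,
$$A(\mu)\ge|w(\mu)-w^*|,\qquad\mu\in M.\tag{7}$$

For even $n$, write $t=t_{n-1}$. If $M^*$ is empty, use a block of length one with zero cost. Otherwise, consider the continuous convex functions
$$h_N(\mu)=\frac1N\sum_{t<j\le N}\|\mu_j-\eta_j\|.$$
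The open sets $\{h_N>\epsilon\}$, $N\ge nt$, cover $M^*$. By compactness, we can choose $t_n$ so that $\max_{nt\le N\le t_n}h_N>\epsilon$ on $M^*$.

We use the minimax theorem: minimum and maximum commute for a continuous convex-concave function on a product of compact convex sets (Sion [17]). It gives a pmf $(\lambda_N)$ on $\{nt,\dots,t_n\}$ with $\sum_N\lambda_Nh_N\ge\epsilon$ on $M^*$. With $\beta_j=\sum_{N\ge j}\lambda_N/N$, this says that
$$\max_{|c_j|\le1}\ \sum_{t<j\le t_n}\beta_j(\mu_j-\eta_j)\cdot c_j\ge\epsilon,\qquad\mu\in M^*,$$
where the $c_j$ range over functions on $G_j$. A second application of the minimax theorem gives one choice of $(c_j)$ that works for all $\mu\in M^*$. Put $\gamma_j=c_j-\eta_j\cdot c_j$ on the block. Then
$$\sum_N\lambda_N\,\frac1N\sum_{t<j\le N}\mu_j\cdot\gamma_j\ge\epsilon,\qquad\mu\in M^*.$$
So each $\mu\in M^*$ has $A(\mu:N)\ge\epsilon-2/n$ for some $N\in[nt,t_n]$. Therefore
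$$A(\mu)\ge\epsilon,\qquad\mu\in M^*.\tag{8}$$

By (7) and (8), every flow has $A(\mu)>0$. But $A(\eta)=0$ and $\eta$ is trackable, so $\inf_MA=0$ by (1). This contradicts (i).

*Step 2. For every $\mu\in M^*$ and $k\ge0$, some member of $F$ agrees with $\mu$ through period $k$.*

By Step 1, $F$ is nonempty. Averaging finitely many of its members gives $\mu^0\in F$ with $\operatorname{supp}\mu^0_j=G^*_j$ for $j\le k$. Let $\mu'$ follow $\mu$ through period $k$ and rules of $\mu^0$ thereafter. Choose $\theta\in(0,1)$ with $\theta\mu'_j\le\mu^0_j$ for $j\le k$. This inequality persists for all $j$, because the later rules agree. Hence $\mu''=(\mu^0-\theta\mu')/(1-\theta)$ is a flow, and
$$w^*=\theta w(\mu')+(1-\theta)w(\mu'').$$
Since $w^*$ is extreme, $\mu'\in F$.

*Step 3. For all $\mu\in M^*$, $k\ge0$, and $\epsilon>0$, some $\mu'\in M^*$ agrees with $\mu$ through period $k$ and satisfies $\rho(\mu',\nu)<7\epsilon$.*

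By Step 2, we may assume that $\mu\in F$. Then $L(\mu,\cdot)=L(\nu,\cdot)$ by Lemma 4.1. We build a quasi-flow $\eta$ that alternates between $\mu$ and $\nu$. Put $a_1=1$, and let $\eta$ equal $\mu$ through period $2a_1$. Round $n$ has two parts.

- By (4) and Lemma 4.2, there are $a'_n>2a_n$ with $E_{a'_n}(\nu)<2^{-n}$, and rules carrying $\sigma_{2a_n}(\mu)$ to within $2^{-n}$ of $\sigma_{a'_n}(\nu)$. Let $\eta$ evolve by these rules, and then equal $\nu$ on $(a'_n,2a'_n]$.
- Apply Lemma 4.2 with target $\mu$ and $\delta=E_{2a'_n}(\nu)$. It gives $a_{n+1}>2a'_n$ and rules carrying $\sigma_{2a'_n}(\nu)$ to within $2^{-n}$ of $\sigma_{a_{n+1}}(\mu)$. Let $\eta$ evolve by these rules, and then equal $\mu$ on $(a_{n+1},2a_{n+1}]$.

The defects in round $n$ total at most $3\cdot2^{-n}$, and $\eta$ equals $\mu$ infinitely often. Hence $\eta$ is a quasi-flow with $w(\eta)=w^*$.

By Step 1, there are $\xi,\xi'\in M^*$ with $\rho(\xi,\eta)<\epsilon$ and $\rho(\xi',\nu)<\epsilon$. For large $n$ we have $a_n>k$, and averaging yields $T\in(a_n,2a_n]$ and $T'\in(a'_n,2a'_n]$ with
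$$\|\xi_T-\mu_T\|<2\epsilon,\qquad\|\xi_{T'}-\nu_{T'}\|+\|\xi'_{T'}-\nu_{T'}\|<4\epsilon.$$
Let $\mu'$ follow $\mu$ through period $T$, rules of $\xi$ through period $T'$, and rules of $\xi'$ thereafter.

At each state occurring in $G^*_j$, these rules can be chosen to use only pairs in $G^*_j$. Such a pair leads only to states occurring in $G^*_{j+1}$, because some member of $F$ uses it. Thus $\mu'\in M^*$. Two applications of Lemma 2.1 give $\rho(\mu',\xi')\le6\epsilon$, so $\rho(\mu',\nu)<7\epsilon$.

Lemma 4.5 now shows that $\nu$ is exactly trackable, and Lemma 4.4 gives (ET). □

## 5. Application to classes of nonhomogeneous MDPs.

We next give a way to verify (ET). Call a triple $(j,i,d)$ *accessible* if $\mu_j(i,d)>0$ for some flow $\mu$. Its *slack function* is the map $u\mapsto\Delta_j(i,d:u)$ on $\mathscr U$. By (3), every flow satisfies
$$\sigma_k(\mu)\cdot u_k-\sigma_0\cdot u_0=\sum_{j\le k}\mu_j\cdot\Delta_j(\cdot:u).\tag{9}$$

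**Theorem 5.1 (Sufficient Condition for Property (ET)).** *If the accessible triples have only finitely many distinct slack functions, then (ET) holds.*

**Proof.** Let $\nu$ be a quasi-flow with $w^*=w(\nu)$ extreme in $W$. Put $\varphi(u)=L(\nu,u)-\sigma_0\cdot u_0$. By (5) and (9), $\varphi\ge0$. Call an accessible triple *safe* if its slack function is bounded on $\mathscr U$ by a constant multiple of $\varphi$. Let $M'$ be the closed convex set of flows that use only safe triples. By Lemma 4.4, it suffices to verify the hypotheses of Lemma 4.5 for $M'$.

Let $\kappa(\mu)$ be the sum of $\mu_j(i,d)$ over all unsafe triples. We first claim that, for flows $\mu^n$,
$$\rho(\mu^n,\nu)\to0\quad\text{implies}\quad\kappa(\mu^n)\to0.\tag{10}$$
Let $\Delta$ be the slack function of an unsafe triple, and let $\kappa_n$ be the total mass that $\mu^n$ gives to triples with this slack function. By (9) and (5),
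$$\kappa_n\Delta(u)\le L(\mu^n,u)-\sigma_0\cdot u_0\to\varphi(u),\qquad u\in\mathscr U.$$
If $\limsup_n\kappa_n>0$, the triple would be safe. Since there are finitely many slack functions, (10) follows.

Now let $k\ge0$, and let $\mu$ be any flow that uses only safe triples through period $k$. Put $\tau=\sigma_k(\mu)$. By (9), there is $\theta\in(0,1)$ such that
$$\theta\,\tau\cdot u_k+(1-\theta)\,\sigma_0\cdot u_0\le L(\nu,u),\qquad u\in\mathscr U.\tag{11}$$
Let $W'\subseteq W$ be the closure of the set of values of $w$ on flows that agree with $\mu$ through period $k$. We show that $w^*\in W'$.

By (3), the limits defining $w$ also exist for a process started from any pmf at any time $j$. Fix $g\in\mathbb R^r$, and let $v_j(i)$ be the infimum of $g\cdot w$ over all rules, starting from state $i$ at time $j$. Mixtures of flows are flows, so the infimum starting from a pmf $\tau'$ is $\tau'\cdot v_j$. Splitting off the first period shows that $v\in\mathscr U$.

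Every flow $\xi$ satisfies $\sigma_j(\xi)\cdot v_j\le g\cdot w(\xi)$. Hence $L(\nu,v)\le g\cdot w^*$ by (5), and (11) gives
$$\theta\min_{y\in W'}g\cdot y+(1-\theta)\min_{y\in W}g\cdot y\le g\cdot w^*.$$
Since $g$ is arbitrary, $w^*$ lies in the compact convex set $\theta W'+(1-\theta)W$. Since $w^*$ is extreme, $w^*\in W'$.

Lemma 4.3 therefore gives flows $\mu^n$ that agree with $\mu$ through period $k$ and satisfy $\rho(\mu^n,\nu)\to0$. By (10), each state with $\tau(i)>0$ has a safe decision in period $k+1$. As $\mu$ and $k$ were arbitrary, every state reached through safe triples has a safe decision.

Modify the rules of $\mu^n$ by moving the probability of unsafe decisions to a safe decision wherever one exists. By induction on the period, the resulting flow $\tilde\mu^n$ lies in $M'$. It agrees with $\mu$ through period $k$. The original and modified processes can be coupled to coincide until the original first uses an unsafe triple, so
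$$\|\tilde\mu^n_j-\mu^n_j\|\le2\kappa(\mu^n)\quad\text{for all }j.$$
Thus $\rho(\tilde\mu^n,\nu)\to0$. The case $k=0$ shows that $M'$ is nonempty, and Lemma 4.5 applies. □

**Corollary 5.1.** *Each of the following conditions implies (ET), and hence the existence of an average optimal, possibly randomized, policy for every cost structure.*

(a) *For all $x,y\in D$, $k\ge1$, and $\epsilon>0$, there is $z\in D$ with $\sigma_k(z)=\sigma_k(y)$ and $\liminf_j\|\sigma_j(z)-\sigma_j(x)\|<\epsilon$.*

(b) *Every transition probability is $0$ or $1$.*

(c) *The decision sets and transition probabilities are periodic in $j$.*

**Proof.** We verify the hypothesis of Theorem 5.1.

(a) Given $u\in\mathscr U$, let $x\in D$ attain all the minima in (2), so that $L(x,u)=\sigma_0\cdot u_0$. For any $y$, $k$, and $\epsilon$, the corresponding $z$ gives
$$\sigma_k(y)\cdot u_k\le L(z,u)\le\sigma_0\cdot u_0+\epsilon|u|.$$
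By (9), every triple used by a pure strategy has zero slack. Every accessible triple is used by some pure strategy, obtained by following a path of positive probability to it. Thus the only slack function is zero.

(b) Let $J_N(k,i)\subseteq I$ be the set of states reachable at time $N$ from state $i$ at time $k$. By (2),
$$u_k(i)=\min\{u_N(l):l\in J_N(k,i)\}.$$
A diagonal argument gives an infinite set of times $N$ along which each $J_N(k,i)$ is eventually a fixed set $J(k,i)$. If $J(k,i)=J(k',i')$, then $u_k(i)=u_{k'}(i')$ for all $u\in\mathscr U$. A decision leading from $i$ to $l$ in period $j$ has slack $u_j(l)-u_{j-1}(i)$. There are therefore at most $4^m$ slack functions.

(c) By Lemma A.1, all members of $\mathscr U$ and the transition data have a common period. Hence the slack functions are periodic in $j$. □

Condition (a) follows from parts (iiia) and (iiib) of near reachability in [19, Definition 3.2]. It omits the cost bound (iiic) altogether.

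We turn to coefficients of ergodicity. Let $P_j(x_j)$ be the $m\times m$ transition matrix of the rule $x_j$, and let
$$\psi(P)=\tfrac12\max_{i,i'}\sum_l|P_{il}-P_{i'l}|.$$
This coefficient is submultiplicative, and $\|\tau P-\tau'P\|\le2\psi(P)$ for pmfs $\tau,\tau'$ (Seneta [15]). Call the transition law *weakly ergodic* if
$$\lim_N\psi\big(P_{k+1}(x_{k+1})\cdots P_N(x_N)\big)=0\quad\text{for all }x\in D,\ k\ge0.$$

**Theorem 5.2 (Sharp Condition on Coefficients of Ergodicity).** *Let $X$ be either $D$ or $R$.*

(i) *If the transition law is weakly ergodic, then $A$ attains its infimum over $X$ for every cost structure.*

(ii) *Fix numbers $\alpha_j\in[0,1]$, and consider all transition laws with $\psi(P_j(x_j))\le\alpha_j$ for all $x\in D$ and all $j$. The infimum of $A$ over $X$ is attained for every such law and every cost structure if and only if*
$$\sum_{j=1}^\infty(1-\alpha_j)=\infty.$$

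**Proof.** (i) For $X=D$, take $z$ and $z^n$ from Theorem 3.1. Their rules eventually agree, so weak ergodicity gives $\rho(z,z^n)=0$. Hence $A(z)=A(z^n)\to A^*$. For $X=R$, Corollary 5.1(a) applies, with $z$ following $y$ through period $k$ and $x$ thereafter.

(ii) If the series diverges, then $\prod_{j>k}\alpha_j=0$ for every $k$. The law is then weakly ergodic by submultiplicativity, and (i) applies. If the series converges, Example B.1 gives a law and costs for which neither infimum is attained. □

## 6. Discussion.

Theorem 4.1 shows that every hypothesis on a finite transition law that guarantees an average optimal policy for all bounded costs must imply (ET). The necessity proof uses the convexity of the set of flows. For pure strategies we have proved Theorems 3.1 and 5.2, but we do not claim a characterization.

The optimal strategies of [19] are also strongly efficient. Example B.2 shows that, under the hypotheses of Theorem 5.2, no efficient strategy need be average optimal. A different short-run property is always available. Suppose that $x^*$ minimizes $A$ over $X$, where $X$ is $D$ or $R$. The set
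$$\{x\in X: C(x:N)\le C(x^*:N)\text{ for all }N\}$$
is compact and consists of minimizers of $A$ over $X$. A member that minimizes $\sum_N2^{-N}C(x:N)$ is undominated: no strategy in $X$ costs at most as much at every horizon and strictly less at some horizon.

Our constructions use the whole infinite sequence of data. They do not provide a forward algorithm.

## Appendix A. Periodic transition laws.

We use the following known result (see Sine [16], Nussbaum [12], and the references there). For each $m$ there is an integer $N_m$ with this property. If $B\subseteq\mathbb R^m$ is bounded and $T:B\to B$ is nonexpansive in the supremum norm, then for each $y\in B$ there is a positive integer $p\le N_m$ such that $T^{np}y$ converges as $n\to\infty$.

**Lemma A.1.** *If $D_j$ and $p_j$ have period $q$ in $j$, then every $u\in\mathscr U$ has period $h=q\cdot N_m!$.*

**Proof.** We may assume that $|u|\le1$. Composing the maps in (2) over one period gives a nonexpansive map $T$ of $[-1,1]^m$ into itself, with $u_{nq}=Tu_{(n+1)q}$. Put $S=T^{N_m!}$.

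By the result just quoted, $S^ny$ converges for every $y$ in the cube. The continuous functions $y\mapsto|S^{n+1}y-S^ny|$ therefore decrease to zero, and they do so uniformly by Dini's theorem. With $y_l=u_{lh}$, we have
$$y_l-y_{l+1}=S^{n+1}y_{l+n+1}-S^ny_{l+n+1}\quad\text{for all }n.$$
Hence $y_l=y_{l+1}$ for all $l$. Backward recursion in (2) gives $u_{j+h}=u_j$ for all $j$. □

## Appendix B. Two examples with two states.

**Example B.1 (Nonexistence).** Let $\alpha_j\in[0,1]$ satisfy $\sum_j(1-\alpha_j)<\infty$. A machine is working (state 1) or failed (state 2), and it is initially working. In period $j$:

- a working machine may be left idle at cost 1, in which case it keeps working;
- a working machine may be run at cost 0, in which case it fails with probability $2^{-j}\alpha_j$;
- a failed machine costs 1 and recovers with probability $1-\alpha_j$.

The two pure rules have coefficients $\alpha_j$ and $(1-2^{-j})\alpha_j$. Idling through period $n$ and running thereafter has average cost at most $2^{-n}$. Thus the infimum over both $D$ and $R$ is zero.

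Choose $k$ with $c=\prod_{j\ge k}\alpha_j>0$. A policy that never runs the machine from period $k$ on has average cost 1. If a policy runs it with probability $q>0$ in some period $j\ge k$, then the machine fails permanently with probability at least $q2^{-j}c$. So every policy has positive average cost.

**Example B.2 (Loss of Efficiency).** Put $t_n=n!$. The system starts in state 1 and stays there at zero cost in periods 1 and 2. For $n\ge1$, block $n$ consists of the periods in $(t_{2n},t_{2n+2}]$. In its first period, the decision selects the next state. That state is kept until the last period of the block, which returns the system to state 1. The costs per period are as follows.

| Periods | State 1 | State 2 |
|---|---|---|
| $(t_{2n},t_{2n+1}]$ | $1$ | $0$ |
| $(t_{2n+1},t_{2n+2}]$ | $0$ | $1/2$ |

Since $\psi=0$ in the last period of each block, the law satisfies the divergence condition of Theorem 5.2(ii). Let $q_n$ be the probability of selecting state 1 in block $n$. Apart from the first period of each block, the expected cost per period is constant on each interval $(t_l,t_{l+1}]$. Because $t_l/t_{l+1}\to0$,
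$$A=\limsup_n\max\{q_n,\ (1-q_n)/2\}.$$
The minimum is $1/2$ over pure strategies and $1/3$ over all policies. (That randomization can help under this criterion is known; see Dynkin and Yushkevich [6].)

All strategies have the same pmf at the end of each block. Block $n$ costs $t_{2n+1}-t_{2n}$ if state 1 is selected, and the larger amount $1+(t_{2n+2}-t_{2n+1})/2$ otherwise. An efficient strategy must therefore select state 1 in every block, and its average cost is 1. Optimal strategies exist in both classes, but none of them is efficient.
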